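\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\dgeo}{\mathrm d_{\mathrm{geo}}}

\begin{document}

\title{An elementary proof of existence of equilibria for a variational mean field game of controls with free final time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mazanti, Pfeiffer, and Sadeghi Arjmand proved existence of equilibria for a mean field game in which agents travel to a target set in a bounded domain and interact pairwise through their positions and velocities. Their running costs are convex in the velocities, the individual cost is coercive, the interaction is symmetric and dominated by the individual cost, and the target can be reached at uniformly bounded cost. This article gives a short proof of their theorem, and of their characterization of equilibria as critical points of a potential, under the same assumptions. No measurable selection is used: a distribution of best responses is obtained by discretization, from the same compactness property that yields a minimizer of the potential. Under their two additional assumptions, on the geodesic distance and on the growth of the running cost, we also recover the equivalence of weak and strong equilibria from a single comparison trajectory.
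\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, provide models for crowds whose members anticipate each other's movements (see, e.g., \cite{LW}). Two features are natural in such models. Pedestrians choose when they reach the exit, as in the minimal-time games of \cite{MS}, and they react to the velocities of their neighbors, as in the Cucker--Smale-type game of Santambrogio and Shim \cite{SS}.

Mazanti, Pfeiffer, and Sadeghi Arjmand \cite{MPS} introduced a game with both features, and their main theorem \cite[Theorem~4.9]{MPS} asserts that it has an equilibrium. They view the model as a non-atomic game on a Polish space, show that the equilibria of that game are the critical points of a potential \cite[Theorem~3.23]{MPS}, and show that the potential has a minimizer \cite[Theorem~3.25]{MPS}. This strategy extends that of \cite{SS} and is related to the variational approach of \cite{BC} to Cournot--Nash equilibria.

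The delicate step is to show that a critical point is an equilibrium. If too many agents play badly, one has to improve all their choices at once while keeping the initial distribution fixed. In \cite{MPS}, following \cite{SS}, the suboptimal choices are sorted by pairs of rational thresholds and improved through a measurable selection of a set-valued map. A second selection shows that the potential is finite at some admissible measure. A shorter argument, also by selection, is given in \cite[Remark~3.28]{MPS} under an extra closedness assumption. For a related class of problems, Liu and Pfeiffer \cite[Lemma~3.3 and Theorem~3.4]{LP} reduce this step to exchanging an infimum with an integral, which they do directly for finitely supported distributions and by selection in general. The most direct argument we know of is that of Machado, Mazanti, and Pfeiffer \cite[Theorem~3.2]{MMP}, which covers more general potentials. It obtains a Borel best response from a result of descriptive set theory, the selection theorem for Borel sets with $\sigma$-compact sections (see \cite{BP}).

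In this paper, we prove the three theorems of \cite{MPS} quoted above, as well as the equivalence of weak and strong equilibria \cite[Theorem~4.12]{MPS}, each under its original assumptions. The statements, the potential, and the variational strategy are those of \cite{MPS}. The proofs are simplified in three places.
\begin{enumerate}[label=(\roman*)]
\item \emph{Measurable selections are removed.} We use the same reduction as \cite{LP}, but prove the exchange of infimum and integral by cutting the space of initial conditions into small cells and choosing one strategy per cell (Lemma~\ref{lem:exchange}). Passing to the limit requires only the compactness already needed to minimize the potential. This lemma replaces both selections of \cite{MPS}. It adapts the folklore argument that lifts probability measures through a continuous surjection of compact spaces by first lifting Dirac masses.

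\item \emph{The topological assumptions are checked together.} Lemma~\ref{lem:curves} shows that the joint cost of two trajectories has compact sublevel sets, and replaces the five statements numbered 4.1--4.5 in \cite{MPS}. It applies the classical argument by Mazur's and Fatou's lemmas (see \cite{Cesari} and \cite[Chapter~VIII]{ET}) on the whole half-line, with the exit time inside the integrand. No truncation in time and no semicontinuity theorem for action functionals is needed.

\item \emph{Strong equilibria need only one comparison trajectory.} As in \cite{CC, MPS}, we compare trajectories with nearby starting points. Ours joins the starting point of a given curve and then catches up with it at double speed (Lemma~\ref{lem:value}). It skips no point of that curve, so it cannot miss the target, and the three cases of \cite[Lemma~4.11]{MPS} become one.
\end{enumerate}
Beyond basic measure theory and functional analysis, we only use standard properties of weak convergence of measures, recalled below.

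Section~\ref{sec:model} recalls the model. Section~\ref{sec:abstract} treats the abstract game, and Section~\ref{sec:application} deduces the main theorem, Theorem~\ref{thm:main}. The final part, on strong equilibria, is not needed for existence.

\medskip

\noindent\textbf{Notation.} We write $\R_+ = [0, +\infty)$, $\overline\R_+ = [0, +\infty]$, $\dom f = \{f < +\infty\}$, and $\wedge$, $\vee$ for minimum and maximum. A function $f$ with values in $\overline\R_+$ is \emph{inf-compact} if $\{f \leq c\}$ is compact for every $c \in \R_+$. Such a function is lower semicontinuous and attains its infimum on every nonempty closed set. A lower semicontinuous function lying above an inf-compact one is inf-compact.

For a Polish space $X$, the set $\mathcal P(X)$ of Borel probability measures carries the topology of weak convergence, and $\pi_\# Q$ is the image of $Q$ under a map $\pi$. We use the following facts (see \cite[Chapter~1]{Bil} and \cite[Section~5.1]{AGS}). Weak convergence can be tested on bounded Lipschitz functions. The map $Q \mapsto \int f \diff Q$ is lower semicontinuous if $f \geq 0$ is. The map $Q \mapsto Q \otimes Q$ is continuous. Tight sets are relatively compact (Prokhorov's theorem).

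\section{The mean field game model}
\label{sec:model}

Agents move in $\overline\Omega \subset \R^d$ towards a target $\Xi$. Let $\Gamma = \mathcal C(\R_+; \overline\Omega)$, a Polish space for locally uniform convergence. For $\gamma \in \Gamma$, set $e_0(\gamma) = \gamma(0)$ and $\tau(\gamma) = \inf\{t \geq 0 \mid \gamma(t) \in \Xi\}$, with $\inf \emptyset = +\infty$. The cost of $\gamma$ against a distribution of trajectories $Q \in \mathcal P(\Gamma)$ is
\begin{equation}
\label{eq:cost}
F(\gamma, Q) = \int_0^{+\infty} \ell(t, \gamma, \dot\gamma) \diff t + \Psi(\tau(\gamma)) + \int_\Gamma \int_0^{\tau(\gamma) \wedge \tau(\omega)} h(t, \gamma, \omega, \dot\gamma, \dot\omega) \diff t \diff Q(\omega).
\end{equation}
Here $\Psi(+\infty) = +\infty$, and absolute continuity is understood on compact intervals. The cost is $+\infty$ unless $\gamma$ and $Q$-almost every $\omega$ are absolutely continuous and the inner integral is $Q$-integrable.

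\begin{definition}
\label{def:mfg}
An \emph{equilibrium} (or \emph{weak equilibrium}) with initial condition $m_0 \in \mathcal P(\overline\Omega)$ is a measure $Q \in \mathcal P(\Gamma)$ such that ${e_0}_\# Q = m_0$, $\int F(\gamma, Q) \diff Q(\gamma) < +\infty$, and $Q$-almost every $\gamma$ minimizes $F(\cdot, Q)$ among the curves starting at $\gamma(0)$. It is \emph{strong} if every $\gamma$ in the support of $Q$ has this minimality property.
\end{definition}

The following are the assumptions of \cite{MPS}, with the same numbering.

\begin{enumerate}[label=\textup{(H\arabic*)}, leftmargin=*]
\item\label{H1} The set $\Omega \subset \R^d$ is nonempty, bounded, and open.

\item\label{H2} The target $\Xi$ is a nonempty closed subset of $\overline\Omega$.

\item\label{H3} The function $\ell\colon \R_+ \times \overline\Omega \times \R^d \to \R_+$ is measurable in $t$ and, for almost every $t$, continuous in $(x, p)$ and convex in $p$. Moreover, $\ell(t, x, p) \geq \alpha \abs{p}^\theta$ for some $\alpha > 0$ and $\theta > 1$.

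\item\label{H4} The function $h\colon \R_+ \times \overline\Omega^2 \times (\R^d)^2 \to \R_+$ is measurable in $t$ and, for almost every $t$, continuous in $(x, \widetilde x, p, \widetilde p)$ and convex in $(p, \widetilde p)$. Moreover, for some $C > 0$ and $\beta \in (0, \theta]$,
\[
h(t, x, \widetilde x, p, \widetilde p) = h(t, \widetilde x, x, \widetilde p, p) \leq C (\abs{p}^\beta + \abs{\widetilde p}^\beta).
\]

\item\label{H5} The function $\Psi\colon \R_+ \to \R_+$ is nondecreasing and lower semicontinuous, and $\Psi(t) \geq a t - b$ for some $a, b > 0$.

\item\label{H6} For some $\kappa > 0$, every point of $\overline\Omega$ is the starting point of an absolutely continuous $\gamma \in \Gamma$ with $\int_0^{+\infty} \ell(t, \gamma, \dot\gamma) \diff t + \Psi(\tau(\gamma)) \leq \kappa$.
\end{enumerate}

\section{The abstract non-atomic game}
\label{sec:abstract}

Let $X$ be a space of strategies, $Y$ a space of types, $\pi\colon X \to Y$, and $m_0 \in \mathcal P(Y)$. Given $Q \in \mathcal P(X)$, an agent of type $y$ minimizes
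\begin{equation}
\label{eq:abstract-cost}
F(x, Q) = L(x) + \int_X H(x, \widetilde x) \diff Q(\widetilde x)
\end{equation}
over $x \in \pi^{-1}(y)$, where $L\colon X \to \overline\R_+$ and $H\colon X^2 \to \overline\R_+$. We set
\begin{gather*}
J(x, \widetilde x) = L(x) + L(\widetilde x) + H(x, \widetilde x), \qquad \mathcal P_{m_0}(X) = \{Q \in \mathcal P(X) \mid \pi_\# Q = m_0\}, \\
\mathcal L(Q) = \int_X L \diff Q, \qquad \mathcal J(Q) = \int_{X^2} J \diff (Q \otimes Q).
\end{gather*}

\begin{definition}
\label{def:abstract}
A measure $Q \in \mathcal P_{m_0}(X)$ is an \emph{equilibrium} if $\int F(x, Q) \diff Q(x) < +\infty$ and $Q$-almost every $x$ minimizes $F(\cdot, Q)$ on $\pi^{-1}(\pi(x))$.
\end{definition}

The assumptions are again those of \cite{MPS}.

\begin{enumerate}[label=\textup{(A\arabic*)}, leftmargin=*, itemsep=0pt]
\item\label{A1} The spaces $X$ and $Y$ are Polish.
\item\label{A2} The map $\pi$ is continuous.
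\item\label{A3} The function $L$ is lower semicontinuous and $H$ is Borel.
\item\label{A4} The function $H$ is symmetric.
\item\label{A5} The function $J$ is lower semicontinuous.
\item\label{A6} For some $\kappa > 0$, we have $\pi(\{L \leq \kappa\}) = Y$.
\item\label{A7} The function $L$ is inf-compact.
\item\label{A8} For some $K > 0$, we have $H(x, \widetilde x) \leq K (L(x) + L(\widetilde x) + 1)$ on $X^2$.
\end{enumerate}

Note that \ref{A8} gives
\begin{equation}
\label{eq:bounds}
2 \mathcal L \leq \mathcal J \leq 2 (K + 1) \mathcal L + K, \qquad L \leq F(\cdot, Q) \leq (K + 1) L + K \mathcal L(Q) + K.
\end{equation}

\subsection{Preliminary properties}

We first record the standard compactness properties.

\begin{lemma}
\label{lem:compact}
Assume \ref{A1}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{item:linear} If $f\colon X \to \overline\R_+$ is inf-compact, then so is $R \mapsto \int f \diff R$ on $\mathcal P(X)$.
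\item\label{item:JF} Under \ref{A3}, \ref{A5}, and \ref{A7}, the function $\mathcal J$ is inf-compact, and so is $F(\cdot, Q)$ for every $Q \in \dom \mathcal L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{R \mid \int f \diff R \leq c\}$ is closed. It is tight, since its elements give mass at most $c / M$ to the complement of the compact set $\{f \leq M\}$. This proves \ref{item:linear}.

By \ref{A5} and the continuity of $Q \mapsto Q \otimes Q$, the function $\mathcal J$ is lower semicontinuous. By \ref{A5} and Fatou's lemma, so is $F(\cdot, Q) = \int J(\cdot, \widetilde x) \diff Q(\widetilde x) - \mathcal L(Q)$. They lie above the inf-compact functions $\mathcal L$ and $L$, respectively, which proves \ref{item:JF}.
\end{proof}

The next lemma takes the place of measurable selection.

\begin{lemma}
\label{lem:exchange}
Assume \ref{A1} and \ref{A2}, and let $f\colon X \to \overline\R_+$ be inf-compact. Then $v(y) = \inf_{\pi^{-1}(y)} f$ is lower semicontinuous on $Y$ and, for every $m_0 \in \mathcal P(Y)$,
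\begin{equation}
\label{eq:exchange}
\inf_{R \in \mathcal P_{m_0}(X)} \int_X f \diff R = \int_Y v \diff m_0.
\end{equation}
\end{lemma}

\begin{proof}
Since $f$ attains its infimum on each nonempty fiber, $\{v \leq c\} = \pi(\{f \leq c\})$ for every $c \in \R_+$. This set is compact, so $v$ is lower semicontinuous. As $f \geq v \circ \pi$, we have ``$\geq$'' in \eqref{eq:exchange}.

For the converse, we may assume that $I = \int v \diff m_0$ is finite. Given $n \geq 1$, partition $Y$ into countably many Borel cells of diameter at most $1/n$, and discard those of measure zero. Each remaining cell $B$ contains a point where $v$ is at most its mean over $B$. Hence there is $x_B \in X$ with
\[
\pi(x_B) \in B, \qquad m_0(B) f(x_B) \leq \int_B v \diff m_0.
\]
The probability measure $R_n = \sum_B m_0(B) \delta_{x_B}$ satisfies $\int f \diff R_n \leq I$. By Lemma~\ref{lem:compact}\ref{item:linear}, a subsequence converges to some $R$ with $\int f \diff R \leq I$. The integrals of a bounded $1$-Lipschitz function against $\pi_\# R_n$ and $m_0$ differ by at most $1/n$, so $\pi_\# R_n \to m_0$. Since $\pi$ is continuous, $\pi_\# R = m_0$.
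\end{proof}

\subsection{Potential structure}

We use the notions of derivative and critical point of \cite{MPS}.

\begin{definition}
The function $\mathcal J$ is \emph{differentiable} at $Q \in \dom \mathcal J$, with derivative a Borel function $G\colon X \to [-\infty, +\infty]$, if, for every $R \in \dom \mathcal J$, the function $G$ is $(R - Q)$-integrable and
\[
\lim_{t \to 0^+} \frac{\mathcal J(Q + t (R - Q)) - \mathcal J(Q)}{t} = \int_X G \diff (R - Q).
\]
If, in addition, $Q \in \mathcal P_{m_0}(X)$ and this limit is nonnegative for all $R \in \dom \mathcal J \cap \mathcal P_{m_0}(X)$, then $Q$ is a \emph{critical point} of $\mathcal J$ in $\mathcal P_{m_0}(X)$.
\end{definition}

\begin{theorem}
\label{thm:potential}
Assume \ref{A1}--\ref{A8} and let $m_0 \in \mathcal P(Y)$. Then $\mathcal J$ has derivative $2 F(\cdot, Q)$ at every $Q \in \dom \mathcal J$, and its critical points in $\mathcal P_{m_0}(X)$ are exactly the equilibria. In particular, every $Q \in \dom \mathcal J$ which locally minimizes $\mathcal J$ in $\mathcal P_{m_0}(X)$ is an equilibrium.
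\end{theorem}

\begin{proof}
By \eqref{eq:bounds}, we have $\dom \mathcal J = \dom \mathcal L$, and this set contains all equilibria. Fix $Q$ in it and set $f = F(\cdot, Q)$. Again by \eqref{eq:bounds}, $R \in \dom \mathcal J$ if and only if $\int f \diff R < +\infty$. For such $R$ and $t \in [0, 1]$, the symmetry of $H$ gives
\[
\mathcal J(Q + t (R - Q)) = \mathcal J(Q) + 2 t \int_X f \diff (R - Q) + t^2 \int_{X^2} H \diff (R - Q)^{\otimes 2},
\]
where all integrals converge absolutely by \ref{A8}. Thus $\mathcal J$ has derivative $2 f$ at $Q$, and local minimizers are critical.

Now let also $Q \in \mathcal P_{m_0}(X)$. By the above, $Q$ is critical if and only if it minimizes $R \mapsto \int f \diff R$ on $\mathcal P_{m_0}(X)$. Since $f$ is inf-compact by Lemma~\ref{lem:compact}\ref{item:JF}, Lemma~\ref{lem:exchange} turns this condition into
\[
\int_X f \diff Q = \int_Y v \diff m_0 = \int_X v \circ \pi \diff Q.
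\]
As $f \geq v \circ \pi$ and $\int f \diff Q < +\infty$, this holds if and only if $f = v \circ \pi$ $Q$-almost everywhere, that is, if and only if $Q$ is an equilibrium.
\end{proof}

\subsection{Existence of equilibria}

\begin{theorem}
\label{thm:abstract}
Assume \ref{A1}--\ref{A3} and \ref{A5}--\ref{A8}, and let $m_0 \in \mathcal P(Y)$. Then $\mathcal J$ attains a finite minimum on $\mathcal P_{m_0}(X)$. If \ref{A4} also holds, the game has an equilibrium.
\end{theorem}

\begin{proof}
By \ref{A6} and Lemma~\ref{lem:exchange} with $f = L$, the infimum of $\mathcal L$ on $\mathcal P_{m_0}(X)$ is at most $\kappa$. That of $\mathcal J$ is then finite by \eqref{eq:bounds}. It is attained because $\mathcal J$ is inf-compact and $\mathcal P_{m_0}(X)$ is closed. Under \ref{A4}, a minimizer is an equilibrium by Theorem~\ref{thm:potential}.
\end{proof}

\section{Application to the mean field game}
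\label{sec:application}

As in \cite{MPS}, take $X = \Gamma$, $Y = \overline\Omega$, $\pi = e_0$, and
\[
L(\gamma) = \int_0^{+\infty} \ell(t, \gamma, \dot\gamma) \diff t + \Psi(\tau(\gamma)), \qquad H(\gamma, \omega) = \int_0^{\tau(\gamma) \wedge \tau(\omega)} h(t, \gamma, \omega, \dot\gamma, \dot\omega) \diff t,
\]
with $L(\gamma) = +\infty$ if $\gamma$ is not absolutely continuous, and $H = +\infty$ outside $(\dom L)^2$. By \ref{H3}--\ref{H5}, for $\gamma \in \dom L$ we have
\begin{equation}
\label{eq:growth}
\int_0^{+\infty} \abs{\dot\gamma}^\theta \diff t \leq \frac{L(\gamma)}{\alpha}, \qquad \tau(\gamma) \leq \frac{L(\gamma) + b}{a}, \qquad h(t, x, \widetilde x, p, \widetilde p) \leq C (2 + \abs{p}^\theta + \abs{\widetilde p}^\theta).
\end{equation}

\subsection{Existence of equilibria}

\begin{lemma}
\label{lem:curves}
Under \ref{H1}--\ref{H5}, the functions $J$ and $L$ are inf-compact.
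\end{lemma}

\begin{proof}
It suffices to treat $J$, since $2 L(\gamma) = J(\gamma, \gamma)$ in the special case $h = 0$. The set $\{\tau \leq T\}$ of curves meeting $\Xi$ during $[0, T]$ is closed, and every nonempty sublevel set of $\Psi$ is an interval $[0, T]$. Hence $\tau$ and $\Psi \circ \tau$ are lower semicontinuous.

For a pair $z = (\gamma, \omega)$ of absolutely continuous curves, write
\[
J(z) = P(z) + \int_0^{+\infty} g_{\sigma(z)}(t, z, \dot z) \diff t,
\]
where $P(z) = \Psi(\tau(\gamma)) + \Psi(\tau(\omega))$ and $\sigma(z) = \tau(\gamma) \wedge \tau(\omega)$ are lower semicontinuous, and
\[
g_s(t, x, \widetilde x, p, \widetilde p) = \ell(t, x, p) + \ell(t, \widetilde x, \widetilde p) + \mathbf 1_{\{t < s\}} h(t, x, \widetilde x, p, \widetilde p).
\]

Let $(z_k)$ be a sequence with $J(z_k) \leq c$. By \eqref{eq:growth}, $(\dot z_k)$ is bounded in $L^\theta(\R_+; \R^{2d})$, so $(z_k)$ is equicontinuous by H\"older's inequality. By the Arzel\`a--Ascoli theorem and reflexivity, we may assume that $z_k \to z$ in $\Gamma^2$ and that $(\dot z_k)$ converges weakly in $L^\theta$. Passing to the limit in $z_k(t) = z_k(0) + \int_0^t \dot z_k$ shows that $z$ is absolutely continuous and that the weak limit is $\dot z$. By Mazur's lemma, there are finite convex combinations $u_n = \sum_{k \geq n} \lambda_{n, k} \dot z_k$ converging to $\dot z$ in $L^\theta$ and almost everywhere. We must show that $J(z) \leq c$.

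Let $j_k$ and $j$ be the integrands in $J(z_k)$ and $J(z)$. Fix $t$ outside a null set, so that all derivatives exist at $t$, $u_n(t) \to \dot z(t)$, and $g = g_{\sigma(z)}(t, \cdot, \cdot)$ is continuous, and convex in the velocities. If $t < \sigma(z)$, then $t < \sigma(z_k)$ for large $k$. Since $h \geq 0$, we therefore have in all cases
\[
j_k(t) \geq g(z_k(t), \dot z_k(t)) \qquad \text{for large } k.
\]
Let $A$ be an affine minorant of $g(z(t), \cdot)$ with $A(\dot z(t)) = j(t)$, and let $\varepsilon > 0$. By the superlinear bound in \ref{H3}, we have $g(z_k(t), \cdot) \geq A$ outside a ball independent of $k$. On that ball, $g(z_k(t), \cdot) \to g(z(t), \cdot)$ uniformly. Hence $j_k(t) \geq A(\dot z_k(t)) - \varepsilon$ for large $k$, and averaging gives
\[
\liminf_{n \to +\infty} \sum_{k \geq n} \lambda_{n, k} j_k(t) \geq \lim_{n \to +\infty} A(u_n(t)) - \varepsilon = j(t) - \varepsilon.
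\]
As $\varepsilon$ is arbitrary, Fatou's lemma and the lower semicontinuity of $P$ yield
\[
J(z) \leq \liminf_{n \to +\infty} \sum_{k \geq n} \lambda_{n, k} J(z_k) \leq c. \qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Assume \ref{H1}--\ref{H6}. For every $m_0 \in \mathcal P(\overline\Omega)$, the mean field game has an equilibrium with initial condition $m_0$. These equilibria are exactly the critical points of $\mathcal J$ in $\mathcal P_{m_0}(\Gamma)$.
\end{theorem}

\begin{proof}
Assumptions \ref{A1} and \ref{A2} are clear, while \ref{A4} and \ref{A6} follow from \ref{H4} and \ref{H6}. Lemma~\ref{lem:curves} gives \ref{A5} and \ref{A7}. It also gives \ref{A3}, since $H(\gamma, \omega)$ equals $J(\gamma, \omega) - L(\gamma) - L(\omega)$ on the Borel set $(\dom L)^2$ and $+\infty$ elsewhere. Finally, \ref{A8} is trivial outside $(\dom L)^2$, and on that set \eqref{eq:growth} gives
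\[
H(\gamma, \omega) \leq C \left(\frac{2 (L(\gamma) + b)}{a} + \frac{L(\gamma) + L(\omega)}{\alpha}\right).
\]

Both Definition~\ref{def:mfg} and Definition~\ref{def:abstract} force $Q(\dom L) = 1$. For such $Q$, the costs \eqref{eq:cost} and \eqref{eq:abstract-cost} agree on $\dom L$ and are both infinite elsewhere. The two definitions thus coincide, and Theorems~\ref{thm:potential} and \ref{thm:abstract} apply.
\end{proof}

\subsection{Strong equilibria}

For strong equilibria, \cite{MPS} makes two further assumptions. Let $\dgeo(y, y')$ be the infimum of the lengths of paths in $\overline\Omega$ from $y$ to $y'$.

\begin{enumerate}[label=\textup{(H\arabic*)}, leftmargin=*, start=7]
\item\label{H7} If $y_n \to y$ in $\overline\Omega$, then $\dgeo(y_n, y) \to 0$.
\item\label{H8} For some $\alpha^\ast > 0$, we have $\ell(t, x, p) \leq \alpha^\ast \abs{p}^\theta$ for all $(t, x, p)$.
\end{enumerate}

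\begin{lemma}
\label{lem:value}
Assume \ref{H1}--\ref{H8} and that $\Psi$ is continuous at $0$. For every $Q \in \dom \mathcal L$, the function $v(y) = \inf\{F(\gamma, Q) \mid \gamma(0) = y\}$ is finite and upper semicontinuous on $\overline\Omega$.
\end{lemma}

\begin{proof}
Finiteness follows from \ref{H6} and \eqref{eq:bounds}. Let $y_n \to y$ and let $\gamma \in \dom L$ start at $y$. By \ref{H7}, after discarding finitely many terms, we can choose $\varepsilon_n > \dgeo(y_n, y)$ with $\varepsilon_n \to 0$. Let $\gamma_n$ travel in $\overline\Omega$ from $y_n$ to $y$ during $[0, \varepsilon_n]$ at speed at most $1$, and then set
\[
\gamma_n(t) =
\begin{cases}
\gamma(2 t - 2 \varepsilon_n) & \text{if } \varepsilon_n \leq t \leq 2 \varepsilon_n, \\
\gamma(t) & \text{if } t \geq 2 \varepsilon_n.
\end{cases}
\]
This curve visits each point $\gamma(s)$ no later than at time $s \vee 2 \varepsilon_n$, so $\tau(\gamma_n) \leq \tau(\gamma) \vee 2 \varepsilon_n$. Its final cost therefore exceeds that of $\gamma$ by at most
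\[
D_n = \Psi(\tau(\gamma) \vee 2 \varepsilon_n) - \Psi(\tau(\gamma)).
\]
We have $D_n \to 0$, trivially if $\tau(\gamma) > 0$ and by continuity of $\Psi$ at $0$ otherwise. Moreover,
\[
E_n = \int_0^{2 \varepsilon_n} \abs{\dot\gamma_n}^\theta \diff t \leq \varepsilon_n + 2^{\theta - 1} \int_0^{2 \varepsilon_n} \abs{\dot\gamma}^\theta \diff t \longrightarrow 0.
\]

For $t > 2 \varepsilon_n$, the two curves agree and $t < \tau(\gamma_n)$ implies $t < \tau(\gamma)$, so the running costs of $\gamma_n$ are at most those of $\gamma$. On $[0, 2 \varepsilon_n]$, we bound them by \ref{H8} and \eqref{eq:growth}. Thus $\gamma_n \in \dom L$ and, for every $\omega \in \dom L$,
\[
L(\gamma_n) + H(\gamma_n, \omega) \leq L(\gamma) + H(\gamma, \omega) + D_n + (\alpha^\ast + C) E_n + 4 C \varepsilon_n + C \int_0^{2 \varepsilon_n} \abs{\dot\omega}^\theta \diff t.
\]
The last integral is lower semicontinuous in $\omega$, tends to $0$, and is bounded by the $Q$-integrable function $L(\omega) / \alpha$. Integrating against $Q$ and using dominated convergence, we get
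\[
\limsup_{n \to +\infty} v(y_n) \leq \limsup_{n \to +\infty} F(\gamma_n, Q) \leq F(\gamma, Q).
\]
Taking the infimum over $\gamma$ concludes the proof.
\end{proof}

The continuity of $\Psi$ at $0$ is only a normalization, and it is not assumed in the last theorem.

\begin{theorem}
\label{thm:strong}
Assume \ref{H1}--\ref{H8} and let $m_0 \in \mathcal P(\overline\Omega)$. Then the equilibria and the strong equilibria with initial condition $m_0$ are the same.
\end{theorem}

\begin{proof}
Since $\Xi$ is closed, $\tau(\gamma) = 0$ if and only if $\gamma(0) \in \Xi$. Replacing $\Psi(0)$ by $\lim_{t \to 0^+} \Psi(t)$ therefore adds one finite constant to the cost of all curves starting in $\Xi$ and leaves the other costs unchanged. This preserves both notions of equilibrium and, after increasing $\kappa$, all the assumptions. We may thus assume that $\Psi$ is continuous at $0$.

Let $Q$ be an equilibrium, so that $Q \in \dom \mathcal L$. By Lemmas~\ref{lem:compact}\ref{item:JF} and \ref{lem:value}, the function $F(\cdot, Q) - v \circ e_0$ is lower semicontinuous. The set $\{F(\cdot, Q) - v \circ e_0 \leq 0\}$ of optimal curves is then closed. It has full measure, so it contains the support of $Q$. The converse holds because the support has full measure.
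\end{proof}

\end{document}
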